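# Uniform Identifiability of Singular Vector Autoregressive Models: The Number of Linear Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a vector autoregressive (VAR) model with $n$ variables, $p$ lags and $q<n$ shocks, the matrix $\Gamma_p$ of the Yule-Walker (YW) equations may be singular. For a given $\Gamma_p$ of corank $s$, almost any $ns$ linear restrictions select a unique solution. We show that this count cannot in general be made uniform. Suppose that linear combinations of the lag coefficients are chosen in advance, and that fixing them, at whatever values, must identify the lag coefficients of every stable model of corank at most $s$. For all $n,q,p$ and $1\le s\le (n-q)p$, the smallest possible number of combinations lies between $ns(\ln\lambda-3)$ and $ns(\log_2\lambda+8)$, where $\lambda=\min\{s,\,p,\,n-q,\,(n-q)p/s\}$. It is thus of order $ns\log s$ when $2\le s\le\min\{p,n-q\}$. For $q\le n/2$, the order is the same if the innovation covariance matrix is known. Random restrictions, and restrictions which do not link different equations, can be far less efficient.

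**Keywords:** Singular vector autoregressions, identifiability, order condition, minimal bases

**JEL classification:** C32, C50

## 1 Introduction

VAR models with fewer shocks than variables describe the static factors in dynamic factor models (Forni et al., 2009) and the solutions of many equilibrium models. Their variables obey exact dynamic identities. An identity which involves fewer than $p$ lags makes the regressors collinear, and the data then no longer determine the lag coefficients.

Anderson et al. (2012) describe the resulting equivalence classes and derive a canonical form. Deistler et al. (2011) select a solution of the YW equations by means of the first linearly independent rows of $\Gamma_p$, and Chen et al. (2011) study the solution of minimal norm. Both selections amount to restrictions which are computed from $\Gamma_p$. Funovits and Braumann (2019) consider restrictions which come from the modeler instead. Their Proposition 2 shows that, for a given $\Gamma_p$ of corank $s$, almost every set of $ns$ linear restrictions singles out one solution.

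The exceptional null set in that result depends on $\Gamma_p$, which the modeler does not know when writing down the restrictions. We therefore ask how many restrictions guarantee uniqueness for *all* processes of corank at most $s$. Denoting this number by $r(s)$, we prove for all $1\le s\le(n-q)p$ that

$$
ns\,\max\{1,\ \ln\lambda-3\}\ \le\ r(s)\ \le\ ns\,(\log_2\lambda+8),\qquad 
\lambda=\min\Big\{s,\ p,\ n-q,\ \frac{(n-q)p}{s}\Big\}. \tag{1}
$$

Hence no constant multiple of $ns$ suffices for all dimensions. The lower bound covers arbitrary linear restrictions, including those across equations and lags. The bounds determine $r(s)$ up to an absolute constant, and their ratio tends to $1/\ln 2\approx1.44$ as $\lambda\to\infty$.

For $p=1$, the task is to find a large space of matrices without non-zero elements of rank at most $s$. This problem is familiar from rank-metric codes (Roth, 1991) and low-rank recovery (Eldar et al., 2012; Xu, 2018), and the answer lies between $ns$ and $s(2n-s)$. The logarithm in (1) is thus caused by the lags. For $p>1$, the set of matrices to be avoided is in general not closed, so the projective intersection arguments of Xu (2018) do not carry over. We know of no earlier lower bound which exceeds $ns$ by more than a constant factor.

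Our bounds are weighted counts of lattice points under a hyperbola. The same lattice points occur in universal interpolation, where Sauer (2018) proves their optimality among degree reducing spaces spanned by monomials. Our lower bound needs no analogous structural assumption. Its proof adapts to polynomial matrices the idea of Flanders (1962) that a generic element of a matrix space constrains the whole space, and iterates it over the rank.

Section 2 defines uniform identification. Section 3 describes the differences between observationally equivalent parameters. Section 4 contains the lower bound, two constructions, and a comparison with random and equation-wise restrictions. The proofs are in the Appendix.

Throughout, $z$ denotes both a complex variable and the lag operator, $A'$ is the transpose of $A$, and ${\rm vec}(A)$ stacks its columns. Polynomials have real coefficients. The rank and the row space of a polynomial matrix are taken over the field $\mathbb R(z)$ of rational functions. A polynomial whose degree is bounded by a negative number is zero, and $x_+=\max\{x,0\}$ for real $x$.

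## 2 Model

We work with the system

$$
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+B\varepsilon_t=A_+x_{t-1}+B\varepsilon_t ,
$$

where $y_t\in\mathbb R^n$, $x_{t-1}=(y_{t-1}',\dots,y_{t-p}')'$, and $(\varepsilon_t)$ is white noise with covariance matrix $I_q$, $1\le q<n$. A known non-singular matrix $A_0$ in front of $y_t$ would only change coordinates in the space of lag coefficients, so we omit it. We put $m=n-q$.

The pair $(A_+,B)$ is *admissible* if $B$ has rank $q$ and $a(z)=I_n-A_1z-\dots-A_pz^p$ is non-singular for $|z|\le1$. Admissible pairs are observationally equivalent if their stationary solutions have the same second moments. These moments satisfy the YW equations $A_+\Gamma_p=\gamma_p$, where $\Gamma_p=\mathbb E(x_{t-1}x_{t-1}')$ and $\gamma_p=\mathbb E(y_tx_{t-1}')$. The *corank* of the pair is $np-{\rm rk}(\Gamma_p)$.

The modeler imposes $C_S{\rm vec}(A_+')=c_S$ with $C_S\in\mathbb R^{r\times n^2p}$. The YW equations then have at most one restricted solution if

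$$
\begin{pmatrix}I_n\otimes\Gamma_p\\ C_S\end{pmatrix}\quad\text{has full column rank.} \tag{2}
$$

This is the rank condition of Funovits and Braumann (2019). We call $C_S$ **$s$-uniform** if (2) holds for every admissible pair of corank at most $s$. Let $r(s)$ be the smallest number of rows of an $s$-uniform matrix. We define $r_B(s)$ in the same way, but require (2) only for pairs with a given matrix $B$. In that case the modeler knows the innovation covariance matrix $BB'$ and its left kernel when choosing $C_S$. Clearly $r_B(s)\le r(s)$.

A failure of (2) is a failure of identifiability within the stable model. Indeed, it provides $\Delta\neq0$ with $\Delta\Gamma_p=0$ and $C_S{\rm vec}(\Delta')=0$. For small $t$, the pairs $(A_++t\Delta,B)$ are admissible, generate the same process, and satisfy the restrictions with the same $c_S$. Thus $C_S$ is $s$-uniform if and only if, for every $c_S$, the matrix $A_+$ is globally identified at all points of the restricted model with corank at most $s$.

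**Remark 1.** Uniformity is a property of $C_S$, and we make no claim about a single prescribed $c_S$. A requirement for one $c_S$ only could be met vacuously. For instance, if $n\ge q+s+1$, set $q+s+1$ columns of $A_p$ to zero. Then $(A_p,B)$ has a left kernel of dimension at least $s+1$, and every point of the restricted model has corank greater than $s$.

## 3 Differences of Observationally Equivalent Parameters

We first recall some results of Forney (1975). A *minimal basis* of a $k$-dimensional subspace of $\mathbb R(z)^{1\times n}$ is a polynomial basis $M(z)$, written as a $k\times n$ matrix, whose row degrees $\nu_1,\dots,\nu_k$ have the smallest possible sum. Up to order, these degrees depend only on the subspace. They are its *minimal indices*.

* **(F1)** $M(z)$ is a minimal basis if and only if $M(z_0)$ has rank $k$ for all $z_0\in\mathbb C$ and the leading coefficients of its rows are linearly independent.
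* **(F2)** In that case, every polynomial vector in the row space equals $c(z)M(z)$ for a polynomial vector $c(z)$, and its degree is $\max_i(\deg c_i+\nu_i)$.
* **(F3)** The minimal indices of the row space and those of the right kernel of $M(z)$ have the same sum.

We identify $\Delta=(\Delta_1,\dots,\Delta_p)$ with $\Delta(z)=\sum_{j=1}^p\Delta_jz^{j-1}$. The **weight** $w(\Delta)$ is the real dimension of the space of polynomial vectors of degree less than $p$ in the row space of $\Delta(z)$. We use this definition for rectangular $\Delta(z)$ as well.

Let $\Delta(z)\ne0$ have rank $k$, and let $M(z)$ be a minimal basis of its row space. By (F2), all $\nu_i$ are at most $p-1$, and

$$
\Delta(z)=W(z)M(z),\qquad \deg W_i\le p-1-\nu_i,\qquad w(\Delta)=\sum_{i=1}^k(p-\nu_i), \tag{3}
$$

where $W(z)$ is a polynomial matrix of rank $k$ with columns $W_i$. In particular, $k\le w(\Delta)\le kp$.

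**Lemma 1.**

*(i) The corank of an admissible pair is at most $mp$. For every $B$ of rank $q$, each of the values $0,\dots,mp$ occurs.*

*(ii) Let $0\ne\Delta\in\mathbb R^{n\times np}$. There is an admissible pair of corank at most $s$ with $\Delta\Gamma_p=0$ if and only if ${\rm rk}\,\Delta(z)\le m$ and $w(\Delta)\le s$. If in addition $\Delta(z)B=0$ for a given $B$ of rank $q$, then the pair can be chosen with this $B$.*

Write $\mathcal K=\{\Delta: C_S{\rm vec}(\Delta')=0\}$. By Lemma 1, $C_S$ is $s$-uniform if and only if

$$
w(\Delta)>s\quad\text{for all non-zero }\Delta\in\mathcal K\text{ with }{\rm rk}\,\Delta(z)\le m. \tag{4}
$$

The rows of $M(z)$ are dynamic identities, and an identity of order $\nu<p$ adds $p-\nu$ to the corank. A corank of $s$ may thus come from $s$ identities of order $p-1$, from one identity of order $p-s$, or from anything in between. Uniform restrictions must handle all these cases at once.

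## 4 Choosing Restrictions in Advance

From now on, $1\le s\le mp$, the number $\lambda\geq 1$ is as in (1), and

$$
\ell=\min\{s,m\},\qquad d_k=\min\{p,\lfloor s/k\rfloor\}.
$$

We begin with the lower bound and then construct restrictions of the same order. Afterwards, we examine two natural classes of restrictions which do not attain this order.

### 4.1 A Lower Bound for Arbitrary Linear Restrictions

The core of the argument is a statement about linear spaces of polynomial matrices.

**Lemma 2.** *Let $\mathcal K$ be a subspace of codimension at most $r$ in the space of $n_0\times N$ polynomial matrices of degree less than $p$. Let $K$ be an integer with $1\le K\le\min\{n_0,(N+1)/2\}$. If every non-zero element of $\mathcal K$ of rank at most $K$ has weight greater than $s$, then*

$$
r\ \ge\ \sum_{k=1}^K(N-2k+1)\,d_k .
$$

The harmonic sum arises roughly as follows. Among matrices of rank $k$, the restrictions must raise the weight above $s$, and each unit of weight costs at least $N-k$ restrictions. In (3), one of the $k$ columns of $W(z)$ then carries a weight of more than $s/k$. Discarding this column leaves a problem of rank $k-1$, in which the lost weight must be paid for again. The proof shows that these costs add up.

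**Proposition 1.** *For all $n>q\ge1$, $p\ge1$, $1\le s\le mp$, and every $B$ of rank $q$, we have $r(s)\ge r_B(s)\ge ns$ and*

$$
r(s)\ \ge\ \sum_{k=1}^m(n-2k+1)_+\,d_k\ \ge\ ns(\ln\lambda-3),
$$

$$
r_B(s)\ \ge\ \sum_{k=1}^m(m-2k+1)_+\,d_k\ \ge\ ms(\ln\lambda-3).
$$

**Remark 2.** Proposition 1 is a worst-case statement and is compatible with Proposition 2 of Funovits and Braumann (2019). There the process is fixed before the restrictions, and here the order is reversed.

**Remark 3.** If $r(s)>ns$, then every $s$-uniform $C_S$ satisfies $\dim\mathcal K<{\rm rk}(I_n\otimes\Gamma_p)$ at every process of corank at most $s$. It is therefore over-identifying in the sense of Lemma 2 of Funovits and Braumann (2019).

**Remark 4.** The observationally equivalent pairs behind the bound on $r_B(s)$ all have the prescribed matrix $B$. For $q\le n/2$, no restrictions on $B$ can therefore remove the logarithm.

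### 4.2 Restrictions of Optimal Order

**Proposition 2.** *Let $n>q\ge1$, $p\ge1$ and $1\le s\le mp$.*

*(i) There is an explicit $s$-uniform integer matrix $C_S$ with $\sum_{k=1}^m(2n-2k+1)\,d_k$ rows, each of which involves only one of $A_1,\dots,A_p$.*

*(ii) There is an $s$-uniform matrix $C_S$ with at most $ns(\log_2\lambda+8)$ rows, each of which involves only the value of $a(z)$ at one real point.*

Part (i) applies the anti-diagonal construction of Roth (1991) at each lag, with a rank bound which decreases like $s/j$ in the lag $j$. Part (ii) spreads the restrictions over many points. This lowers the leading term from $2ns\ln\lambda$ to $ns\log_2\lambda$. Propositions 1 and 2 together give (1).

### 4.3 Random and Equation-wise Restrictions

We call $C_S$ *equation-wise* if each of its rows involves only one row of $A_+$. Exclusion restrictions are of this type.

**Proposition 3.** *Let $n>q\ge1$, $p\ge1$ and $1\le s\le mp$.*

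*(i) If $r<n\ell p$, the $s$-uniform matrices form a Lebesgue null set in $\mathbb R^{r\times n^2p}$. If $r\ge n\ell(p+1)$, their complement is a null set.*

*(ii) The smallest number of rows of an equation-wise $s$-uniform matrix lies between $n(n-1)\min\{s,p\}$ and $n^2\min\{s,p\}$.*

**Remark 5.** For fixed $n,q,s$, the number $r(s)$ stays bounded as $p$ grows, whereas the required number of random restrictions grows linearly. For large $p$, optimal uniform restrictions thus form a null set. This is the opposite of the situation for a given $\Gamma_p$, where almost every choice of $ns$ restrictions works.

### 4.4 Illustration

Take $n=30$ variables, $q=4$ shocks and $p=12$ lags, so that there are $10800$ lag coefficients. Let $s=12$, which is the corank produced by a single static identity. Then $(d_1,\dots,d_{12})=(12,6,4,3,2,2,1,1,1,1,1,1)$, and we obtain the following numbers.

| Requirement | Number of restrictions |
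|---|---|
| Condition (2) for one given $\Gamma_p$ of corank $12$ | $360$ |
| Uniform, with $B$ known | between $691$ and $1881$ |
| Uniform | between $831$ and $1881$ |
| Uniform, with random restrictions | between $4320$ and $4680$ |
| Uniform, with equation-wise restrictions | between $10440$ and $10800$ |

## 5 Conclusion

For one singular VAR process of corank $s$, identification of the lag coefficients takes $ns$ linear restrictions. If the same linear combinations are to identify all stable models of corank at most $s$, whatever their values, the number is of order $ns(1+\log\lambda)$. Random and equation-wise restrictions can each miss this order by an unbounded factor. The exact leading constant remains open: as $\lambda\to\infty$, all limit points of $r(s)/(ns\ln\lambda)$ lie in $[1,1/\ln2]$.

## Appendix

We use the following facts about semialgebraic sets (Bochnak et al., 1998, Section 2.8 and Theorem 9.3.2).

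* The dimension of a finite union is the largest dimension of its members.
* A semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ is a null set.
* If a polynomial map sends a semialgebraic set $Z$ onto $Y$ and all fibres have dimension at least (at most) $e$, then $\dim Z$ is at least (at most) $\dim Y+e$.

All real sets whose dimensions we count are semialgebraic by the Tarski-Seidenberg theorem.

## A Proof of Lemma 1

Let $(A_+,B)$ be admissible. A row vector $\delta$ satisfies $\delta\Gamma_p=0$ if and only if $\delta(z)y_t=0$, that is, $\delta(z)a(z)^{-1}B=0$. The left kernel of $a(z)^{-1}B$ has dimension $m$ over $\mathbb R(z)$. If $\nu_1,\dots,\nu_m$ are its minimal indices, then (F2) gives

$$
np-{\rm rk}(\Gamma_p)=\sum_{i=1}^m(p-\nu_i)_+\le mp. \tag{5}
$$

If $\Delta\Gamma_p=0$, this left kernel contains the row space of $\Delta(z)$. Hence ${\rm rk}\,\Delta(z)\le m$, and the corank is at least $w(\Delta)$. This proves necessity in (ii).

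**Realizing a minimal basis.** Let $M(z)$ be an $m\times n$ minimal basis with row degrees $\nu_i\le p$, and let $B$ have rank $q$ with $M(0)B=0$. We construct an admissible $(A_+,B)$ for which the left kernel of $a(z)^{-1}B$ is the row space of $M(z)$. This is the autoregressive representation of a zero-free transfer function (Anderson and Deistler, 2008), with control of the lag order.

Let the columns of the $n\times q$ matrix $H(z)$ be a minimal basis of the right kernel of $M(z)$, with degrees $\mu_j$. The map $\rho\mapsto\rho H$ sends rows of degree at most $p$ to rows whose $j$-th entry has degree at most $p+\mu_j$. By (F2), its kernel has dimension $\sum_i(p+1-\nu_i)$. By (F3), its image therefore has dimension

$$
q(p+1)+\sum_i\nu_i=\sum_j(p+1+\mu_j).
$$

So the map is onto, and there is a $q\times n$ matrix $R(z)$ of degree at most $p$ with $RH=I_q$.

Put $U=\binom{M}{R}$. If $U(z_0)x=0$ for some $z_0\in\mathbb C$, then $x=H(z_0)c$ for some $c$ by (F1), and $c=R(z_0)x=0$. Hence $a(z)=U(0)^{-1}U(z)$ is non-singular everywhere. It has degree at most $p$, and $a(0)=I_n$. The product $a(z)H(z)$ is constant and thus equal to $H(0)$. Both $B$ and $H(0)$ span the kernel of $M(0)$, so $B=H(0)G$ with $G$ non-singular. It follows that $a(z)^{-1}B=H(z)G$, which has the required left kernel.

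**Part (i).** For any $\nu_1,\dots,\nu_m\in\{0,\dots,p\}$, the rows

$$
e_i'-z^{\nu_i}e_{i+1}',\qquad i=1,\dots,m, \tag{6}
$$

form a minimal basis by (F1), where $e_i$ is the $i$-th unit vector of $\mathbb R^n$. Multiplying it from the right by a suitable constant non-singular matrix achieves $M(0)B=0$. The realization above and (5) now give every corank from $0$ to $mp$.

**Sufficiency in (ii).** Let $M(z)$ be a minimal basis of the row space of $\Delta(z)$, with $k\le m$ rows. Choose $B$ of rank $q$ with $M(0)B=0$. Any $B$ of rank $q$ with $\Delta(z)B=0$ qualifies.

If $k<m$, we append a row $\rho(z)$ of degree $p$ with $\rho(0)B=0$ such that (F1) still holds. To see that this is possible, consider the complex vector space of rows of degree at most $p$ with $\rho(0)B=0$. We have to avoid three subsets.

* The rows with $\rho(z_0)$ in the row space of $M(z_0)$ for some $z_0\neq0$. Evaluation at $z_0\ne0$ is onto $\mathbb C^{1\times n}$, so for each $z_0$ this condition has codimension $n-k\ge2$. The union over $z_0$ therefore lies in a proper algebraic subset.
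* The rows with $\rho(0)$ in the row space of $M(0)$. They form a proper subspace because $k<m$.
* The rows whose coefficient of $z^p$ lies in the span of the leading row coefficients of $M$. They form a proper subspace because $k<n$.

Real rows are Zariski dense in this space, so a suitable real $\rho$ exists.

Repeating this step gives an $m\times n$ minimal basis with $M(0)B=0$ whose additional rows have degree $p$. Its realization satisfies $\Delta\Gamma_p=0$ and has corank $w(\Delta)$ by (3) and (5). ∎

## B Proof of Lemma 2

Let $\nu\in\{0,\dots,p-1\}^k$, and let $W(z)$ be an $n_0\times k$ polynomial matrix of rank $k$ with $\deg W_i\le p-1-\nu_i$. We call

$$
X(W,\nu)=\Big\{\sum_{i=1}^kW_i(z)c_i(z):\ \deg c_i\le\nu_i\Big\}
$$

a *block* of rank $k$. It is a real vector space of dimension $\sum_i(\nu_i+1)$ and consists of columns of degree less than $p$. The block of rank zero is $\{0\}$.

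For a block $X$, let $X^N$ be the space of matrices with all $N$ columns in $X$, and put

$$
\mathcal K_X=\mathcal K\cap X^N,\qquad f(X)=N\dim X-\dim\mathcal K_X .
$$

The number $f(X)$ is the dimension of the image of $X^N$ modulo $\mathcal K$. Hence $f$ is monotone under inclusion, and $f(X)\le r$.

**Step 1: passing to a smaller block.** We show that every block $X$ of rank $k$ contains a block $\tilde X$ of rank $\tilde k\le k$ such that

$$
f(X)-f(\tilde X)\ \ge\ (N-k)(\dim X-\dim\tilde X), \tag{7}
$$

and such that either $\tilde X=\{0\}$, or $\tilde X=X(\tilde W,\tilde\nu)$ where $\tilde\nu$ lists the minimal indices of the row space of a non-zero element of $\mathcal K$.

If $\mathcal K_X=\{0\}$, take $\tilde X=\{0\}$. Otherwise let $X=X(W,\nu)$. A non-zero $\Delta\in\mathcal K_X$ equals $WY$, where row $i$ of $Y$ has degree at most $\nu_i$. The matrices $\Delta$ and $Y$ have the same row space. By (F2), $Y=VM$, where

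* $M$ is a $\tilde k\times N$ minimal basis with row degrees $\tilde\nu\in\{0,\dots,p-1\}^{\tilde k}$, and $1\le\tilde k\le k$;
* $V$ is a $k\times\tilde k$ polynomial matrix of rank $\tilde k$ with $\deg V_{ij}\le\nu_i-\tilde\nu_j$.

For each list $\tilde\nu$, let $Z(\tilde\nu)$ be the set of all pairs $(V,M)$ with these two properties and $WVM\in\mathcal K$. The images of these finitely many sets under $(V,M)\mapsto WVM$ have union $\mathcal K_X\setminus\{0\}$. Fix $\tilde\nu$ such that the image has dimension $\dim\mathcal K_X$, and write

$$
e(\nu,\tilde\nu)=\sum_{i,j}(\nu_i-\tilde\nu_j+1)_+ .
$$

The $\tilde k\times\tilde k$ matrices $U$ with $\deg U_{ij}\le\tilde\nu_i-\tilde\nu_j$ form an algebra of dimension $e(\tilde\nu,\tilde\nu)$. Its elements near the identity are invertible within the algebra. For such $U$ and $(V,M)\in Z(\tilde\nu)$, the matrix $UM$ is a basis of the same row space as $M$ with row degrees at most $\tilde\nu$. It is therefore a minimal basis with exactly these degrees. The pairs $(VU^{-1},UM)$ are thus distinct elements of $Z(\tilde\nu)$ with the same image. Consequently,

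$$
\dim Z(\tilde\nu)\ge\dim\mathcal K_X+e(\tilde\nu,\tilde\nu).
$$

The matrix $V$ ranges in a vector space of dimension $e(\nu,\tilde\nu)$. So there is a $V$ for which $\{M:(V,M)\in Z(\tilde\nu)\}$ is non-empty and has dimension at least $\dim Z(\tilde\nu)-e(\nu,\tilde\nu)$. Fix this $V$. By the degree bounds on $V$, the space $\tilde X=X(WV,\tilde\nu)$ is a block contained in $X$. The linear map $M\mapsto WVM$ is injective and sends the above set into $\mathcal K_{\tilde X}$. Hence

$$
\dim\mathcal K_X-\dim\mathcal K_{\tilde X}\ \le\ e(\nu,\tilde\nu)-e(\tilde\nu,\tilde\nu). \tag{8}
$$

Since $V$ has a non-zero minor of order $\tilde k$, there is an injection $\sigma$ with $V_{\sigma(j)j}\ne0$, and so $\nu_{\sigma(j)}\ge\tilde\nu_j$, for all $j$. For $t\ge0$, this gives $\sum_i\min\{\nu_i+1,t\}\ge\sum_j\min\{\tilde\nu_j+1,t\}$. Using $(x-t)_+=x-\min\{x,t\}$, we obtain

$$
\sum_i(\nu_i+1-t)_+-\sum_j(\tilde\nu_j+1-t)_+\ \le\ \dim X-\dim\tilde X .
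$$

Summing over $t=\tilde\nu_1,\dots,\tilde\nu_{\tilde k}$ bounds the right-hand side of (8) by $\tilde k(\dim X-\dim\tilde X)$. Since $\tilde k\le k$, inequality (7) follows.

**Step 2: induction over the rank.** For a block $X$ of rank at most $k$, put

$$
\Phi_k(X)=f(X)+(N-k)\big(k(p+1)-\dim X\big).
$$

We claim that, for $0\le k\le K$ and every such block,

$$
\Phi_k(X)\ \ge\ \sum_{j=1}^k(N-2j+1)(d_j+1). \tag{9}
$$

For $k=0$, both sides vanish. Let $k\ge1$ and take $\tilde X$ from Step 1. The rank of $X$ is at most $k$, so (7) gives $\Phi_k(X)\ge\Phi_k(\tilde X)$.

Put $h_i=p-\tilde\nu_i$ for $i\le\tilde k$ and $h_i=p+1$ for $\tilde k<i\le k$. Let

$$
h=\max_ih_i,\qquad u=\sum_{i=1}^kh_i=k(p+1)-\dim\tilde X ,
$$

so that $u\le kh$. We define a block $X^-\subseteq\tilde X$ by distinguishing two cases.

* If $\tilde k<k$, then $h=p+1\ge d_k+1$. We put $X^-=\tilde X$.
* If $\tilde k=k$, then $u$ is the weight of a non-zero element of $\mathcal K$ of rank $k\le K$. By assumption $u>s$, so $h\ge\lfloor s/k\rfloor+1\ge d_k+1$. We obtain $X^-$ by deleting a column of $\tilde W$ with $h_i=h$, together with its index $\tilde\nu_i$.

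In both cases, $X^-$ has rank at most $k-1$, and $(k-1)(p+1)-\dim X^-=u-h$. Since $f(\tilde X)\ge f(X^-)$ and $N-2k+1\ge0$,

$$
\begin{aligned}
\Phi_k(\tilde X)-\Phi_{k-1}(X^-)&\ge(N-k)u-(N-k+1)(u-h)\\
&=(N-k+1)h-u\\
&\ge(N-2k+1)h\ \ge\ (N-2k+1)(d_k+1).
\end{aligned}
$$

The induction hypothesis for $X^-$ now gives (9).

Finally, let $W$ consist of the first $K$ unit vectors of $\mathbb R^{n_0}$, and let all $\nu_i$ equal $p-1$. This block has dimension $Kp$, so $\Phi_K(X)\le r+K(N-K)$. Since $\sum_{j=1}^K(N-2j+1)=K(N-K)$, the lemma follows from (9). ∎

## C Proof of Proposition 1

By Lemma 1(i), there is an admissible pair with the given $B$ and corank $s$. The kernel of $I_n\otimes\Gamma_p$ then has dimension $ns$, so (2) forces $r_B(s)\ge ns$.

If $C_S$ is $s$-uniform, then by (4) its kernel satisfies the assumption of Lemma 2 with $n_0=N=n$ and $K=\min\{m,\lfloor(n+1)/2\rfloor\}$. This gives the sum bounding $r(s)$.

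Now suppose that (2) holds for all pairs of corank at most $s$ with a given $B$. Let the rows of $L\in\mathbb R^{m\times n}$ be a basis of the left kernel of $B$. For an $n\times m$ polynomial matrix $Y(z)$ of degree less than $p$, the matrix $\Delta(z)=Y(z)L$ satisfies $\Delta(z)B=0$. It has the same rank and weight as $Y$, because $L$ has a constant right inverse. By Lemma 1(ii), the space $\{Y:YL\in\mathcal K\}$ has no non-zero element of weight at most $s$. Its codimension is at most the number of rows of $C_S$. Lemma 2 with $n_0=n$, $N=m$ and $K=\lfloor(m+1)/2\rfloor$ gives the sum bounding $r_B(s)$.

It remains to estimate the sums. Put $\kappa=\max\{1,s/p\}$, so that $1\le\kappa\le\ell$ and $\lambda=\ell/\kappa$. The function $\min\{p,s/x\}$ is non-increasing and equals $s/x$ for $x\ge\kappa$. Therefore

$$
\sum_{k=1}^{\ell}d_k\ \ge\ \int_\kappa^\ell\frac sx\,dx-\ell\ \ge\ s(\ln\lambda-1).
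$$

For $N\in\{m,n\}$, we have $\ell\le N$ and $(2k-1)d_k\le2s$. Hence

$$
\sum_{k=1}^m(N-2k+1)_+d_k\ \ge\ N\sum_{k=1}^\ell d_k-2s\ell\ \ge\ Ns(\ln\lambda-3).\qquad∎
$$

## D Proof of Proposition 2

**Part (i).** We first recall how $k(2n-k)$ linear conditions exclude all non-zero $n\times n$ matrices of rank at most $k$. On each anti-diagonal, with entries $v_1,\dots,v_t$, impose

$$
\sum_{i=1}^t i^{\,b}v_i=0,\qquad 0\le b<\min\{t,k\}.
$$

These are $n^2-(n-k)^2=k(2n-k)$ conditions in total. Vandermonde matrices with distinct nodes are non-singular, so each non-zero anti-diagonal has at least $k+1$ non-zero entries. The first non-zero anti-diagonal then provides a non-singular triangular submatrix of order $k+1$.

We impose these conditions on $\Delta_j$ with $k=k_j=\min\{m,\lfloor s/j\rfloor\}$, for $j=1,\dots,p$. For $1\le k\le m$, exactly $d_k$ lags satisfy $k_j\ge k$. The total number of conditions is thus

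$$
\sum_{j=1}^pk_j(2n-k_j)=\sum_{k=1}^m(2n-2k+1)d_k .
$$

Let $\Delta\ne0$ have ${\rm rk}\,\Delta(z)\le m$ and $w(\Delta)\le s$. Let $\Delta_j$ be its first non-zero coefficient, and let $k={\rm rk}\,\Delta_j$. The polynomial matrix $z^{1-j}\Delta(z)$ has $k$ rows with linearly independent constant terms, so $k\le m$. Multiplying these rows by $1,z,\dots,z^{j-1}$ gives $jk$ vectors of degree less than $p$ in the row space which are linearly independent over $\mathbb R$. Thus

$$
w(\Delta)\ge j\,{\rm rk}\,\Delta_j . \tag{10}
$$

It follows that $k\le k_j$, so $\Delta_j$ violates the conditions at lag $j$. This proves (4).

**Part (ii).** Fix distinct non-zero real points $z_1,\dots,z_J$ and positive integers $g_1,\dots,g_J$. Let $\mathcal T$ be the vector space of tuples $T=(T_i)$ of linear maps $T_i:\mathbb R^{n\times n}\to\mathbb R^{ng_i}$. Fixing the values $T_i(a(z_i))$ amounts to $n\sum_ig_i$ restrictions, whose kernel is

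$$
\mathcal K=\{\Delta:\ T_i(\Delta(z_i))=0\text{ for all }i\}.
$$

We show that (4) holds for almost every $T$ if

$$
\psi(k):=\sum_{i=1}^J\min\{k,(g_i-k)_+\}\ \ge\ \min\{s,kp\},\qquad k=1,\dots,\ell. \tag{11}
$$

Suppose that $\Delta\in\mathcal K$ violates (4), and write $\Delta=WM$ as in (3). Its rank $k$ and its weight $w$ satisfy $k\le\ell$ and $w\le\min\{s,kp\}$. Let $I=\{i:W(z_i)=0\}$. There are finitely many possibilities for $(k,\nu,I)$, and we treat each separately.

All columns of $W$ are non-zero and vanish at the points indexed by $I$. Hence $|I|<p-\nu_j$ for all $j$, and $W$ lies in a vector space of dimension $n(w-k|I|)$.

For $i\notin I$, we have $\Delta(z_i)\ne0$, because $M(z_i)$ has full row rank. So $T_i$ is not injective on $\{W(z_i)Y:Y\in\mathbb R^{k\times n}\}$, a non-zero space of dimension $t\le nk$. For given $W$, the maps $T_i$ with this property form a set of codimension $(ng_i-t+1)_+\ge n(g_i-k)_+$.

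The set of pairs $(W,T)$ which arise in this way therefore has dimension at most

$$
\dim\mathcal T+n\Big(w-k|I|-\sum_{i\notin I}(g_i-k)_+\Big)\ \le\ \dim\mathcal T+n\big(w-\psi(k)\big)\ \le\ \dim\mathcal T .
$$

This set is invariant under multiplying $W$ by a non-zero scalar. Its projection to $\mathcal T$ thus has dimension less than $\dim\mathcal T$ and is a null set, as required.

We now choose the $g_i$. With $\kappa=\max\{1,s/p\}$, let

$$
\alpha=\lfloor\log_2\kappa\rfloor,\qquad\beta=\lceil\log_2\ell\rceil,\qquad t_b=\lceil s/2^b\rceil\quad(\alpha\le b\le\beta).
$$

Take $J=t_\alpha$ powers of two $g_i\in\{2^{\alpha+1},\dots,2^{\beta+1}\}$ such that exactly $t_b$ of them are at least $2^{b+1}$.

Then $\psi(2^b)=2^bt_b\ge s$ for $\alpha\le b\le\beta$. As a function of a real variable, $\psi$ is affine between consecutive powers of two. Hence $\psi(k)\ge s$ for $2^\alpha\le k\le2^\beta$. If $1\le k<2^\alpha$, then $2^\alpha\le\kappa=s/p$ and $\psi(k)=kt_\alpha\ge kp$. So (11) holds.

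Finally, $\beta-\alpha\le\log_2\lambda+2$ and $2^{\beta+1}\le4\ell\le4s$, which gives

$$
\sum_ig_i=2^{\alpha+1}t_\alpha+\sum_{b=\alpha+1}^\beta2^bt_b\ \le\ s(\beta-\alpha+2)+2^{\beta+1}\ \le\ s(\log_2\lambda+8).\qquad∎
$$

## E Proof of Proposition 3

**Part (i).** Let $E$ be the space of all $\Delta$ which vanish outside the first $\ell$ rows. It has dimension $n\ell p$. Call $\Delta\in E$ *regular* if these rows form a minimal basis with all degrees equal to $p-1$. A regular $\Delta$ has rank $\ell\le m$ and weight $\ell\le s$.

By (F1), $\Delta$ fails to be regular exactly when these rows, homogenized to degree $p-1$, lose rank at some point of the complex projective line. This is an algebraic condition on $\Delta$. The first $\ell$ rows of (6) with $\nu_i=p-1$ show that regular elements exist. Hence almost every unit vector of $E$ is regular.

Let $r<n\ell p$, and let $C_S$ have independent standard normal entries. Then $\mathcal K\cap E$ is non-zero, and its distribution is invariant under orthogonal transformations of $E$. A unit vector drawn uniformly from $\mathcal K\cap E$ is therefore uniform on the unit sphere of $E$, and so it is almost surely regular. Thus (4) fails for almost every $C_S$.

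For the converse, the factors $W$ and $M$ in (3) have together $nk(p+1)$ coefficients. The non-zero $\Delta$ of rank at most $m$ and weight at most $s$ thus form a cone of dimension at most $n\ell(p+1)$. The pairs $(\Delta,C_S)$ with $\Delta$ a unit vector in this cone and $C_S{\rm vec}(\Delta')=0$ form a set of dimension at most

$$
n\ell(p+1)-1+rn^2p-r .
$$

For $r\ge n\ell(p+1)$, this is less than $rn^2p$. The matrices $C_S$ which violate (4) then form a null set.

**Part (ii).** Let $C_S$ be equation-wise and $s$-uniform. Apply Lemma 2 with $n_0=K=1$ and $N=n$ to those elements of $\mathcal K$ which vanish outside row $i$. It shows that at least $(n-1)d_1=(n-1)\min\{s,p\}$ restrictions involve equation $i$. Summing over $i$ gives the lower bound.

For the upper bound, fix all entries of $A_1,\dots,A_{\min\{s,p\}}$. If $\Delta\in\mathcal K$ is non-zero, its first non-zero coefficient has index $j>s$. Then $w(\Delta)>s$ by (10), so (4) holds. ∎
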